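# A Short Proof of Convergence for the Regularization of Monotone Variational Inequalities with Perturbed Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kinh's convergence theorem for regularized variational inequalities. The setting is a solvable inequality on a closed convex subset of a real reflexive Banach space, with a monotone hemicontinuous operator and a convex lower semicontinuous term. The perturbed operator need be neither monotone nor continuous, but its error grows at most linearly. Regularized solutions exist when the tolerance is at least the operator noise level. If the regularization parameter tends to zero, and the tolerance and noise levels tend to zero faster, these solutions converge weakly to the set of exact solutions of least norm, and their norms converge. Existence follows from a separation argument in $\mathbb R^n$. Convergence follows from one explicit norm estimate, obtained by testing on the segment between a regularized and an exact solution. The convergence is strong if the space has the Kadec–Klee property, and an example shows that it need not be strong otherwise.

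## Keywords

Variational Inequality, Browder–Tikhonov Regularization, Non-Monotone Perturbation, Minty's Lemma, Solution of Least Norm

## 1. Introduction

Let $X$ be a real reflexive Banach space and $D\subset X$ a closed convex set. Let $A:D\to X^*$ be monotone and hemicontinuous, and let $f:X\to(-\infty,+\infty]$ be convex and lower semicontinuous, with $E=\{x\in D: f(x)<\infty\}\neq\varnothing$. Given $y_0\in X^*$, we seek $z\in E$ such that

$$\langle Az-y_0,x-z\rangle\ge f(z)-f(x),\quad\forall x\in E. \tag{1}$$

Write $Z_0$ for the solution set and $Z_*$ for the set of its elements of least norm. The available data are $y_\delta\in X^*$ and an arbitrary map $A_h:D\to X^*$ satisfying

$$\|y_\delta-y_0\|\le\delta,\qquad \|A_hx-Ax\|\le h\,g(\|x\|),\quad\forall x\in D, \tag{2}$$

where $0\le g(t)\le Mt+N$ for fixed $M,N\ge0$.

Regularization of such problems goes back to Browder [2]; see also Ryazantseva [3] and the monograph [4]. Liskovets [5] admitted non-monotone perturbations by adding a tolerance to the regularized inequality. The case $f\ne0$ was studied by Liskovets [6] and Thuy [7].

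Kinh [1] evaluates the operators at the test point instead of at the unknown. His regularized solutions are the points $z\in E$ with

$$\langle A_hx+\alpha Ux-y_\delta,x-z\rangle\ge f(z)-f(x)-\varepsilon g(\|x\|)\|x-z\|,\quad\forall x\in E. \tag{3}$$

Here $\alpha>0$, $\varepsilon\ge0$, and $U$ is the duality mapping. The main theorem of [1] says that (3) is solvable for $\varepsilon\ge h$ and that, if $Z_0\ne\varnothing$ and

$$\alpha\to0,\qquad \frac{h+\varepsilon+\delta}{\alpha}\to0, \tag{4}$$

its solutions converge weakly to $Z_*$, with convergence of norms. This is [1, Theorems 2.1–2.4] for $f=0$ and [1, Theorems 3.5–3.8] in general. Two of the printed statements need correction; see Remark 2.2.

The proof in [1] checks coercivity and quotes existence theorems, separately for bounded and unbounded $D$. It moves the operators from the test point to the unknown and back, using continuity of $U$ and $g$. It then derives a second variational inequality on $Z_0$, applies Minty's lemma to $U$, and treats the norms by a further argument. We replace these steps by two observations.

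1) If the penalty is absorbed into $f$, each test point defines a weakly compact convex set. One separation in $\mathbb R^n$ shows that these sets have a common point.

2) At a test point between a regularized solution and an exact one, the terms containing $A$, $y_0$ and $f$ together have a known sign and can be discarded. What remains bounds the norm sharply enough to give boundedness, selection of $Z_*$ and convergence of norms.

The proof uses no existence theorem for variational inequalities, no fixed point theorem, and no continuity of $U$ or $g$. It also does not need the strict convexity of $X^*$ assumed in [1].

The ingredients have a history. Lemma 2.1 is the lemma of Minty and Browder [8] [9]. The finite intersection method is Minty's [9] [10], and elementary versions were developed by Granas and Lassonde [11] [12]. Our matrix step is the familiar argument for symmetric games. The convexity inequality behind observation 2) occurs in the bifunction form of Minty's lemma [13] [14]; here an exact solution supplies the sign, and no limit is taken in the operator. Solvability of the Minty inequality was used in place of monotonicity for regularization in [15]. Combining an upper bound on norms with weak lower semicontinuity is classical in Tikhonov regularization. Our contribution is the direct estimate for (3) and the resulting shorter proof.

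Section 2 proves the theorem, for all $f$ at once. Section 3 obtains the same conclusions for the scheme of Liskovets when $X^*$ is strictly convex. We do not treat the separate variant in [1, Section 3.1], where an abstract operator replaces the duality mapping.

## 2. Regularization Method with the Operators at the Test Point

The assumptions made in (1) and (2) hold throughout. Monotonicity means that $\langle Ax-Az,x-z\rangle\ge0$ for $x,z\in D$. Hemicontinuity means that $A(z+t(x-z))\rightharpoonup Az$ as $t\downarrow0$. The map $U:X\to X^*$ may be any map with

$$\langle Ux,x\rangle=\|x\|^2,\qquad\|Ux\|=\|x\|.$$

We use three standard facts. Bounded closed convex subsets of $X$ are weakly compact, and bounded sequences have weakly convergent subsequences. A convex lower semicontinuous function is weakly lower semicontinuous. If it is proper, it has a continuous affine minorant.

Put $\Delta=(h,\varepsilon,\delta)$, and let $Z_\Delta^\alpha$ be the solution set of (3).

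**Definition 2.1** The sets $Z_\Delta^\alpha$ *B-converge* to $Z\subset X$ if every open set $V\supset Z$ contains $Z_\Delta^\alpha$ once the parameters are close enough to their limit. They *B-weakly converge* to $Z$ if this holds for every weakly open $V\supset Z$.

To prove either property, it suffices to show that every sequence $z_n\in Z_{\Delta_n}^{\alpha_n}$, with parameters tending to their limit, has a subsequence converging to a point of $Z$ in the relevant topology. Indeed, if the property failed for some $V$, we could choose every $z_n$ in the closed set $X\setminus V$. The data may vary with $n$, subject to (2).

For $x\in E$ and $z\in X$, define

$$G(x,z)=\langle Ax-y_0,z-x\rangle+f(z)-f(x).$$

The function $G(x,\cdot)$ is convex and weakly lower semicontinuous, and $G(x,x)=0$.

**Lemma 2.1** $Z_0=\{z\in D: G(x,z)\le0,\ \forall x\in E\}$.

**Proof.** The inclusion $\subset$ follows from monotonicity. Conversely, let $z$ belong to the right-hand side, so that $z\in E$. For $x\in E$ and $0<t<1$, put $x_t=z+t(x-z)$. Convexity of $f$ gives

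$$0\ge G(x_t,z)/t\ge\langle Ax_t-y_0,z-x\rangle+f(z)-f(x).$$

Letting $t\downarrow0$ yields (1). ∎

In particular, $Z_0$ is closed and convex. For $f=0$, the lemma gives the form in which the problem is posed in [1, Section 2].

**Theorem 2.1** If $\varepsilon\ge h$, then $Z_\Delta^\alpha\ne\varnothing$.

**Proof.** Put $\varphi=f+\frac\alpha2\|\cdot\|^2$ and, for $x\in E$,

$$H(x,z)=\langle Ax-y_\delta,z-x\rangle+\varphi(z)-\varphi(x),\qquad C_x=\{z\in D:H(x,z)\le0\}.$$

Each $C_x\subset E$ is closed and convex. It is bounded because $f$ has a continuous affine minorant, so it is weakly compact.

Take $x_1,\dots,x_n\in E$. Let $P$ be the matrix with entries $H(x_i,x_j)$, and let $S$ be the simplex of probability vectors in $\mathbb R^n$. By monotonicity, $P+P^{T}$ has nonpositive entries, so $\mu\cdot P\mu\le0$ for all $\mu\in S$.

The compact convex set $PS$ must therefore meet the orthant $(-\infty,0]^n$. Otherwise strict separation would give $\mu\in S$ with $\mu\cdot P\lambda>0$ for all $\lambda\in S$, which fails at $\lambda=\mu$. Choose $\lambda\in S$ with $P\lambda\le0$. By convexity,

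$$H\Big(x_i,\sum_j\lambda_jx_j\Big)\le(P\lambda)_i\le0,\quad i=1,\dots,n.$$

Thus any finitely many of the sets $C_x$ intersect. By compactness, some $z$ lies in all of them.

Since $\langle Ux,x-z\rangle\ge\|x\|^2-\|x\|\|z\|\ge\frac12(\|x\|^2-\|z\|^2)$, the inequality $H(x,z)\le0$ gives

$$\langle Ax+\alpha Ux-y_\delta,x-z\rangle\ge f(z)-f(x),\quad\forall x\in E.$$

Replacing $A$ by $A_h$ lowers the left side by at most $hg(\|x\|)\|x-z\|$. As $\varepsilon\ge h$, this proves (3). ∎

The errors enter the rest of the proof only through

$$a=\frac{M(h+\varepsilon)}{\alpha},\qquad b=\frac{\delta+N(h+\varepsilon)}{\alpha}.$$

Indeed, (2) and (3) show that every $z\in Z_\Delta^\alpha$ satisfies

$$G(x,z)\le\alpha\big[\langle Ux,x-z\rangle+(a\|x\|+b)\|x-z\|\big],\quad\forall x\in E. \tag{5}$$

When $Z_0\ne\varnothing$, put $m=\inf_{u\in Z_0}\|u\|$.

**Theorem 2.2** If $Z_0\neq\varnothing$ and $a<1$, then

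$$\|z\|\le\frac{(1+a)m+2b}{1-a},\quad\forall z\in Z_\Delta^\alpha. \tag{6}$$

**Proof.** Let $u\in Z_0$, $0<t<1$ and $x=tu+(1-t)z\in E$. Since $G(x,u)\le0$,

$$0=G(x,x)\le tG(x,u)+(1-t)G(x,z)\le(1-t)G(x,z).$$

Hence the bracket in (5) is nonnegative. Now $x-z=\frac t{1-t}(u-x)$, so

$$\langle Ux,x-u\rangle\le(a\|x\|+b)\|x-u\|.$$

The left side is at least $\|x\|(\|x\|-\|u\|)$, and $\|x-u\|\le\|x\|+\|u\|$. Using these two bounds and letting $t\downarrow0$, we obtain

$$\|z\|(\|z\|-\|u\|)\le(a\|z\|+b)(\|z\|+\|u\|). \tag{7}$$

If $\|z\|>\|u\|$, division by $\|z\|$ gives

$$\|z\|-\|u\|\le a(\|z\|+\|u\|)+2b.$$

If $\|z\|\le\|u\|$, this inequality is trivial. Solving for $\|z\|$ and taking the infimum over $u$ gives (6). ∎

**Theorem 2.3** Let $Z_0\ne\varnothing$, $a\le k_1<1$ and $b\le k_2$, with $k_1,k_2$ fixed. Then the sets $Z_\Delta^\alpha$ are uniformly bounded and B-weakly converge to $Z_0$ as $\alpha\to0$.

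**Proof.** Uniform boundedness follows from (6). Thus a sequence $z_n\in Z_{\Delta_n}^{\alpha_n}$ with $\alpha_n\to0$ has a subsequence, not relabelled, with $z_n\rightharpoonup z\in D$. For fixed $x\in E$, the bracket in (5) stays bounded. Therefore

$$G(x,z)\le\liminf_{n\to\infty}G(x,z_n)\le0,$$

and $z\in Z_0$ by Lemma 2.1. ∎

**Theorem 2.4** Let $Z_0\ne\varnothing$. Under (4), the sets $Z_\Delta^\alpha$ B-weakly converge to $Z_*$, and $\|z\|\to m$ uniformly over $z\in Z_\Delta^\alpha$.

**Proof.** Now $a,b\to0$. As just shown, any sequence $z_n\in Z_{\Delta_n}^{\alpha_n}$ has a subsequence with $z_n\rightharpoonup z\in Z_0$. Along it, (6) gives

$$m\le\|z\|\le\liminf\|z_n\|\le\limsup\|z_n\|\le m.$$

So $z\in Z_*$ and $\|z_n\|\to m$. Since every sequence has such a subsequence, both assertions follow. ∎

This completes the proof of the main theorem. We next record its consequences, which correspond to [1, Corollaries 2.1, 2.2 and Theorem 2.5]. Recall that $X$ has the *Kadec–Klee property* if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. The E-spaces of [1] have this property.

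**Corollary 2.1** Let $Z_0\neq\varnothing$, and let $X$ have the Kadec–Klee property. Under (4), the sets $Z_\Delta^\alpha$ B-converge to $Z_*$. If $Z_*=\{z_*\}$, as is the case for strictly convex $X$, then every choice of regularized solutions converges strongly to $z_*$.

**Proof.** The subsequence in the proof of Theorem 2.4 now converges strongly. The set $Z_*$ is nonempty, convex and contained in a sphere, so it is a single point when $X$ is strictly convex. ∎

**Theorem 2.5** Fix a sequence of parameters and data satisfying (2), (4) and $\varepsilon\ge h$. Then (1) is solvable if and only if the corresponding sets $Z_\Delta^\alpha$ B-weakly converge to a bounded set.

**Proof.** Necessity follows from Theorem 2.4. Conversely, suppose that the sets B-weakly converge to a bounded set $Z$, and choose $z_n\in Z_{\Delta_n}^{\alpha_n}$ by Theorem 2.1. For each $\xi\in X^*$, some weakly open slab $\{x:|\langle\xi,x\rangle|<c\}$ contains $Z$, and hence all but finitely many $z_n$. By the uniform boundedness principle, $(z_n)$ is bounded. The proof of Theorem 2.3 used $Z_0\neq\varnothing$ only to obtain boundedness, so it produces a point of $Z_0$. ∎

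**Remark 2.1** Theorems 2.2–2.4 use monotonicity and hemicontinuity only through Lemma 2.1. If that lemma is taken as the definition of $Z_0$, they hold for an arbitrary map $A$, although $Z_\Delta^\alpha$ may then be empty.

**Remark 2.2** We compare our statements with those printed in [1].

1) The boundedness hypotheses in [1, Theorems 2.2 and 3.6] are $a<k_1<1$ and $\delta/\alpha<k_2$. For $M>0$ they give $b\le k_2+Nk_1/M$, so Theorem 2.3 applies. For $M=0$ they do not restrict $\varepsilon$ and are insufficient. For example, take $X=D=\mathbb R$, $g\equiv1$, and $A$, $A_h$, $f$, $y_0$, $y_\delta$ all zero. Then $Z_\Delta^\alpha=[-\varepsilon/\alpha,\varepsilon/\alpha]$.

2) The statement of [1, Theorem 3.8] says "B-strongly". Its proof establishes B-weak convergence and convergence of norms, which is our Theorem 2.4. The example below shows that the strong version is false under the hypotheses given there.

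3) In [1, Section 3.2] we read the operator error as in (2) and $Z_*$ as the set of solutions of least norm, as the proofs there do.

**Example 2.1** On $X=\mathbb R\times\ell^2$, consider the even convex $C^1$ function

$$F(s,v)=s^2+\sum_{k\ge1}\frac{v_k^2}{k^2}+\big(\max\{\|v\|_2-1,0\}\big)^2.$$

The set $\{F\le1\}$ is bounded and contains the Hilbert unit ball, so it is the unit ball of an equivalent norm. Give $X$ this norm. At a point $p$ of the unit sphere $\{F=1\}$, convexity gives $\langle F'(p),p\rangle\ge1$. The supporting hyperplane at $p$ is therefore unique, and

$$Up=F'(p)/\langle F'(p),p\rangle.$$

Thus $X$ is reflexive and smooth, so $X^*$ is strictly convex.

Take $D=\{1\}\times\ell^2$, $A=A_h=0$, $f=0$, $y_0=0$ and $h=\varepsilon=0$. Then $Z_0=D$. Since $F(1,0)=1$ and $F(1,v)>1$ for $v\ne0$, we have $Z_*=\{(1,0)\}$.

For $n\ge2$, put $s_n=\sqrt{1-n^{-2}}$, and let $e_n$ be the $n$th unit vector of $\ell^2$. Then $F(s_n,e_n)=1$ and $U(s_n,e_n)=(s_n,n^{-2}e_n)$. By homogeneity of $U$, the point $z_n=(1,e_n/s_n)\in D$ satisfies

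$$Uz_n=(1,w_n),\qquad w_n=\frac{e_n}{n^2s_n}.$$

Choose $\alpha_n=1/n$, $y_{\delta_n}=\alpha_n(0,w_n)$ and $\delta_n=\|y_{\delta_n}\|$. Then (4) holds. The map $U$ is monotone, because $\langle Ux-Uz,x-z\rangle\ge(\|x\|-\|z\|)^2$. Hence, for $x\in D$,

$$\langle\alpha_nUx-y_{\delta_n},x-z_n\rangle\ge\langle\alpha_nUz_n-y_{\delta_n},x-z_n\rangle=\alpha_n\langle(1,0),x-z_n\rangle=0.$$

So $z_n$ solves (3), while its Hilbert distance from $(1,0)$ is $1/s_n>1$. Strong convergence to $Z_*$ fails.

## 3. Regularization Method with the Operators at the Unknown

The scheme of Liskovets, treated in [1, Theorems 3.9–3.12], asks for $z\in E$ such that

$$\langle A_hz+\alpha Uz-y_\delta,x-z\rangle\ge f(z)-f(x)-\varepsilon g(\|z\|)\|x-z\|,\quad\forall x\in E. \tag{8}$$

Here we assume, as in [1], that $X^*$ is strictly convex. Then $\frac12\|\cdot\|^2$ is Gâteaux differentiable with derivative $U$ [16]. For (8), the usual test with an exact solution can replace the segment argument.

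**Theorem 3.1** If $X^*$ is strictly convex, Theorems 2.1–2.5 and Corollary 2.1 remain true when $Z_\Delta^\alpha$ denotes the solution set of (8).

**Proof.** For existence, take the point $z$ constructed in the proof of Theorem 2.1. For $x\in E$, $0<t<1$ and $x_t=z+t(x-z)$, the inequality $H(x_t,z)\le0$ and convexity of $f$ give

$$\langle Ax_t-y_\delta,x-z\rangle+\alpha\frac{\|x_t\|^2-\|z\|^2}{2t}\ge f(z)-f(x).$$

Letting $t\downarrow0$, we get $\langle Az+\alpha Uz-y_\delta,x-z\rangle\ge f(z)-f(x)$. This implies (8) when $\varepsilon\ge h$.

Now let $z$ be any solution of (8). By (2) and monotonicity of $A$,

$$G(x,z)\le\alpha\big[\langle Uz,x-z\rangle+(a\|z\|+b)\|x-z\|\big],\quad\forall x\in E. \tag{9}$$

For $u\in Z_0$, inequality (1) says that $G(u,z)\ge0$. Taking $x=u$ in (9) therefore gives (7), and hence (6). For fixed $x$, the bracket in (9) is bounded whenever $a$, $b$ and $\|z\|$ are bounded. The remaining proofs now apply with (9) in place of (5). ∎
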